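# Optimality conditions, sharp rates and finite convergence for the Dickinson–Povh hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchy of Dickinson and Povh for polynomial conic optimization over the non-negative orthant, assuming that a linear constraint bounds the feasible set. They proved asymptotic convergence. They also suggested that a variant of Nie's finite convergence results should hold once the hierarchy is enhanced by one redundant positive semi-definite constraint.

We show that the direct analogue of Nie's theorem fails, and we determine what holds instead. For scalar constraints, the error of the enhanced hierarchy at level $r$ is $O(1/r)$ if the constraints are nondegenerate at all minimizers, $O(1/r^2)$ if strict complementarity also holds, and exponentially small if second-order sufficiency holds as well. Each order is attained. With semi-definite or second-order cone constraints, the error can be of order $1/r$ even under all three conditions.

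Adding the Kronecker products of the constraints with the redundant matrix restores the three bounds. It gives finite convergence when there is a unique minimizer satisfying the three conditions, which is the generic case. The orders of the semi-definite blocks remain independent of $r$. The upper bounds follow from theorems for arbitrary convex cones, which also give the optimal rate $O(r^{-1/L})$ for the original hierarchy under an error bound with integer exponent $L$.

**Keywords:** *polynomial conic optimization; approximation hierarchy; Pólya's Positivstellensatz; convergence rate; finite convergence; optimality conditions*

**Mathematics Subject Classification (2020)** *14P10; 90C22; 90C23; 90C46*

## 1 Introduction

In polynomial conic optimization one minimizes a polynomial while requiring some polynomial vectors to lie in given convex cones. The best known cases are polynomial optimization problems with scalar constraints (POPs), polynomial semi-definite problems (PSDPs) and polynomial second-order cone problems (PSOCPs). All are NP-hard, and they are usually approached through hierarchies of convex relaxations.

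For the sum-of-squares (SOS) hierarchy [10, 13] the speed of convergence is well understood. Nie [16] proved finite convergence for Archimedean POPs when the standard optimality conditions hold at all minimizers, and Huang and Nie [12] extended this to PSDPs. Optimal worst-case rates were recently announced in [23]. The drawback of this hierarchy is that its semi-definite blocks grow with the level.

Using their extension of Pólya's Positivstellensatz [4], Dickinson and Povh [5] introduced a hierarchy in which the cones do not change with the level. Their main theorem [5, Theorem 3.10] gives asymptotic convergence. They found that one redundant semi-definite constraint of order $n+1$ greatly improves the bounds, and in [5, Subsection 3.6] they expressed the belief that a variant of Nie's results holds for this *enhanced* hierarchy.

This paper makes the following contributions, all for feasible sets bounded by a linear constraint:

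- For arbitrary convex cones, we replace asymptotic convergence by four stronger conclusions. The error is $O(r^{-1/L})$ under an error bound with exponent $L$ (Theorem 3.7). For the enhanced hierarchy it is $O(r^{-2})$ when smooth multipliers exist (Theorem 3.11), exponentially small under a second-order condition (Theorem 3.13), and eventually zero under a further global condition (Theorem 3.15).
- For POPs, imposing Nie's three conditions one after another gives the enhanced hierarchy the orders $1/r$, $1/r^2$ and $\exp(-\Theta(r))$. All three are attained, and finite convergence fails on an open set of problems.
- For PSDPs and PSOCPs we find a second obstruction. Consider a unique minimizer with positive entries, satisfying nondegeneracy and strict complementarity. The enhanced hierarchy converges exponentially if the Hessian of the Lagrangian is positive definite on the critical subspace. Its error is of exact order $1/r$ if this Hessian has a negative direction there (Theorem 4.4).
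- We remove both obstructions by further redundant constraints of fixed order. The resulting hierarchy has finite convergence for generic POPs, PSDPs and PSOCPs (Theorem 4.2 and Proposition 4.3).

The closest earlier rate is due to Mai, Magron, Lasserre and Toh [14]. For scalar constraints and a feasible set with nonempty interior, they bound the error of hierarchies of Dickinson–Povh type by $O(r^{-c})$, with an unspecified $c>0$. Heijmans-Kuryatnikova, Vera and Zuluaga [9] obtain $O(r^{-1/(2L)})$ for the Krivine–Stengle and extended Handelman hierarchies, which use products of scalar constraints. Positivstellensätze of the latter kind for matrix constraints are given in [7]. Our passage from local to global certificates follows the general plan of [2, 15, 16]. Other borrowed ideas are credited where they are used.

We write $e$ for the all-ones vector and $|\cdot|$ for the Euclidean norm, except that $|\alpha|$ is the sum of the entries of a multi-index. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, but not on the levels $r$ and $k$.

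## 2 Polynomial conic optimization

We study the problem

$$
f^*=\min\{f(x)\mid x\in\mathbb R^n_+,\ \ g_i(x)\in\mathcal K_i^*\ \text{ for } i=1,\dots,N\}.\tag{1}
$$

Here $f$ is a polynomial of degree $d_0\ge1$, each $g_i:\mathbb R^n\to\mathbb R^{m_i}$ is a polynomial vector of degree $d_i\ge1$, and $\mathcal K_i^*$ is the dual of a convex cone $\mathcal K_i\ni0$. Symmetric matrices carry the trace inner product. We let $\mathcal F$ be the feasible set and $D=\max\{d_0,\dots,d_N\}$. Minimizers are always global. A *scalarization* is a polynomial $\langle w,g_i\rangle$ with $w\in\mathcal K_i$.

The first assumption below is in force throughout the paper. The second is the enhancement from [5], and is used only where stated.

**Assumption 2.1.** *The set $\mathcal F$ is nonempty, and the constraints include $R-a^\top x\ge0$, with $\mathcal K_i=\mathbb R_+$, where all entries of $a$ are positive.*

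**Assumption 2.2.** *The constraints include the following, with $\mathcal K_i$ the positive semi-definite cone:*

$$
X(x):=\begin{pmatrix}1&x^\top\\ x&xx^\top\end{pmatrix}\succeq0.\tag{2}
$$

We do not need the cones $\mathcal K_i$ to have interior points.

## 3 Approximation

### 3.1 The hierarchy

Level $r$ of the hierarchy from [5] is

$$
\begin{aligned}
\sup_{\lambda,y}\quad&\lambda\\
\text{s.t.}\quad&(1+e^\top x)^{D-d_0+r}(f(x)-\lambda)\ \ge_c\ \sum_{i=1}^N\ \sum_{|\alpha|\le D-d_i+r}x^\alpha\langle y_{i,\alpha},g_i(x)\rangle,\qquad y_{i,\alpha}\in\mathcal K_i,
\end{aligned}\tag{3}
$$

where $\ge_c$ compares coefficients. We write $\varepsilon_r$ for $f^*$ minus this supremum. The errors $\varepsilon_r$ are non-negative and non-increasing [5, Propositions 3.2 and 3.3].

It is convenient to work on the simplex $\Delta=\{z\in\mathbb R^n_+\mid e^\top z\le1\}$. Put $z_0=1-e^\top z$ and $\hat x=x/(1+e^\top x)$, and define the polynomials

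$$
\varphi(z)=z_0^{d_0}\big(f(z/z_0)-f^*\big),\qquad \hat g_i(z)=z_0^{d_i}g_i(z/z_0).
$$

For $\alpha\in\mathbb N^{n+1}$ let $z^\alpha=z_0^{\alpha_0}\cdots z_n^{\alpha_n}$. We use three convex cones of polynomials:

- $\mathcal P_k$ is generated by the $z^\alpha$ with $|\alpha|\le k$.
- $\mathcal Q_k$ is generated by $\mathcal P_k$ and the $z^\alpha\ell^2$ with $\ell$ affine and $|\alpha|\le k-2$. Cones of this kind go back to [17].
- $\mathcal M_k$ is generated by $\mathcal P_k$ and the $z^\alpha\langle w,\hat g_i\rangle$ with $w\in\mathcal K_i$ and $|\alpha|\le k-d_i$.

In each family, multiplication by an element of $\mathcal P_l$ raises the index by at most $l$. Under Assumption 2.2 we have $\mathcal Q_k\subseteq\mathcal M_k$.

**Lemma 3.1.** *If $\delta\ge0$ and $\varphi+\delta\in\mathcal M_{D+r}$, then $\lambda=f^*-C\delta$ is feasible in (3). Moreover, every $b\in\Delta$ is of at least one of the following types:*

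*(A) $b=\hat u$ for a minimizer $u$;*

*(B) $\varphi(b)>0$;*

*(C) $\langle w,\hat g_i(b)\rangle<0$ for some $i$ and some $w\in\mathcal K_i$.*

*Proof.* Dividing (3) by $(1+e^\top x)^{D+r}$ shows that $\lambda=f^*-\varepsilon$ is feasible if and only if $\varphi+\varepsilon z_0^{d_0}\in\mathcal M_{D+r}$. Let $a_*=\min_ja_j$ and $\kappa=1+R/a_*$. Then

$$
\kappa z_0-1=(Rz_0-a^\top z)/a_*+(a/a_*-e)^\top z\in\mathcal M_1 .
$$

Hence $(\kappa z_0)^{d_0}-1\in\mathcal M_{d_0}$, which gives the first claim with $C=\kappa^{d_0}$. If $b$ is not of type (C), then $\kappa z_0\ge1$ at $b$, so $b=\hat x$ for some $x\in\mathcal F$. Thus $b$ is of type (A) or (B). ∎

For $|\alpha|=k$ let $B_\alpha=\binom k\alpha z^\alpha$ and $\bar\alpha=(\alpha_1,\dots,\alpha_n)/k$. These Bernstein polynomials sum to one. A scalar or matrix polynomial $p$ of degree at most $d\le k$ has a unique expansion $p=\sum_{|\alpha|=k}p_\alpha B_\alpha$. Writing $\|p\|$ for the maximum norm on $\Delta$, we have

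$$
|p_\alpha-p(\bar\alpha)|\le C\|p\|/k,\tag{4}
$$

with $C$ depending only on $n$, $d$ and the matrix size. Indeed, for $p=z^\gamma$ with $|\gamma|=d$, the coefficient $p_\alpha$ is the quotient of falling factorials $\prod_j(\alpha_j)_{\gamma_j}/(k)_d$. This is the estimate behind the effective Pólya theorem [18] and its matrix version [19]. Taking $k=d$ gives, for scalar $p$,

$$
C\|p\|\pm p\in\mathcal P_d.\tag{5}
$$

We also use three standard facts about multinomial moments. The map $p\mapsto\sum_\alpha p(\bar\alpha)B_\alpha$ fixes affine functions. It does not raise degrees. Finally, for $m\in\{1,2\}$,

$$
\Big\|\sum_{|\alpha|=k}B_\alpha(z)\,|z-\bar\alpha|^{2m}\Big\|\le Ck^{-m}.\tag{6}
$$

**Lemma 3.2.** *Let $m\in\{1,2\}$, $M\ge0$ and $k\ge4$. If $p+M|z-b|^{2m}\in\mathcal M_l$ for every $b\in\Delta$, then $p+CMk^{-m}\in\mathcal M_{l+k}$, where $C$ depends only on $n$. The same holds with $\mathcal Q$ in place of $\mathcal M$.*

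*Proof.* Take $b=\bar\alpha$, multiply by $B_\alpha$ and sum over $|\alpha|=k$. The polynomial in (6) has degree at most $2m$, so (5) applies to it. ∎

### 3.2 Properties of the minimizers

In this subsection we introduce four properties of a minimizer $u$. In Section 4 we will relate them to the usual optimality conditions.

**Property 3.3** (error bound with exponent $L\ge1$). *For all $x\in\mathbb R^n_+$ near $u$ we have $\operatorname{dist}(x,\mathcal F)^L\le C\sum_i\operatorname{dist}(g_i(x),\mathcal K_i^*)$.*

For semi-algebraic cones, the Łojasiewicz inequality provides an $L$ that works at all minimizers.

**Property 3.4** (smooth multipliers). *There are a neighbourhood $U$ of $u$, smooth functions $\lambda_1,\dots,\lambda_s>0$ on $U$, indices $i_j$ and bounded maps $w_j:U\to\mathcal K_{i_j}$ such that*

$$
f(x)-f^*-\sum_{j=1}^s\lambda_j(x)\langle w_j(b),g_{i_j}(x)\rangle\ge-C|x-b|^4\qquad\text{for all }x,b\in U\cap\mathbb R^n_+ .
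$$

**Property 3.5** (second-order condition). *There are numbers $y_1,\dots,y_s>0$ and polynomials $\psi_1,\dots,\psi_s$ vanishing at $u$, each a scalarization or a coordinate $x_l$, with the following property. At $u$, the function $f-\sum_jy_j\psi_j$ has zero gradient, and its Hessian is positive definite on $\mathcal T=\{v\mid\nabla\psi_j(u)^\top v=0\text{ for all }j\}$.*

In both properties $s=0$ is allowed. The last property supplements Property 3.5. Let $\mathcal A$ be the set of pairs $(i,w)$ with $w\in\mathcal K_i$ such that $\langle w,g_i\rangle$ vanishes at $u$ and its gradient at $u$ is orthogonal to $\mathcal T$. Let $\tilde f$ and $\tilde g_i$ be the homogeneous parts of $f$ and $g_i$ of degrees $d_0$ and $d_i$.

**Property 3.6** (active constraints suffice).

*i. We have $f(x)>f^*$ whenever $x\in\mathbb R^n_+\setminus\{u\}$ and $\langle w,g_i(x)\rangle\ge0$ for all $(i,w)\in\mathcal A$.*

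*ii. We have $\tilde f(x)>0$ whenever $x\in\mathbb R^n_+\setminus\{0\}$ and $\langle w,\tilde g_i(x)\rangle\ge0$ for all $(i,w)\in\mathcal A$.*

### 3.3 Convergence under an error bound

We begin with a rate that does not need the enhancement.

**Theorem 3.7.** *If Property 3.3 holds with exponent $L$ at every minimizer, then $\varepsilon_r=O(r^{-1/L})$.*

*Proof.* Let $V(z)=\sum_i\operatorname{dist}(\hat g_i(z),\mathcal K_i^*)$. Near a point of type (A), Property 3.3 and the local Lipschitz continuity of $f$ give $\varphi\ge-CV^{1/L}$ on $\Delta$. Near points of types (B) and (C) such an inequality is immediate. By compactness it holds on all of $\Delta$, with a constant $C_0\ge1$.

For large $k$ put $\delta=k^{-1/L}$ and $M=C_0^L\delta^{1-L}\ge1$. Then $C_0V^{1/L}\le\delta+MV$, so $\varphi+\delta+MV\ge0$ on $\Delta$. We have $\varphi+MV=\sup_y\varphi_y$, where

$$
\varphi_y=\varphi-\sum_i\langle y_i,\hat g_i\rangle,\qquad y_i\in\mathcal K_i,\quad |y_i|\le M .
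$$

Choose $C_1$, independent of $k$, so that $\varphi_y+C_1M|z-b|^2$ is convex on $\Delta$ for all these $y$ and all $b\in\Delta$. This function is affine in $y$, and $\Delta$ is compact. By the minimax theorem [21], for each $b$ there is thus one $y$ with

$$
\varphi_y+C_1M|z-b|^2+2\delta\ge0\quad\text{on }\Delta .
$$

This polynomial has norm $O(M)$, so by (4) adding $CM/k$ puts it in $\mathcal P_k$. Hence $\varphi+2\delta+CM/k+C_1M|z-b|^2\in\mathcal M_k$ for all $b\in\Delta$. Since $M/k=C_0^L\delta$, Lemma 3.2 gives $\varphi+C\delta\in\mathcal M_{2k}$. Lemma 3.1 completes the proof. ∎

### 3.4 Quadratic convergence

In this subsection we show that the constraint (2) gains a factor $1/r$ when smooth multipliers exist. The guiding analogy is the Fefferman–Phong inequality [6], whose proof also rests on local decompositions into squares. The first lemma is related to work of Zhu and Cartis [24] on quartically regularized cubics. We need a constant that depends only on the dimension.

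**Lemma 3.8.** *If $\deg p\le3$ and $p(t)+|t|^4\ge0$ on $\mathbb R^n$, then $p+C|t|^4$ is a sum of squares, where $C$ depends only on $n$.*

*Proof.* The sums of squares of degree at most four form a closed cone. It is therefore enough to prove $\mathcal L(p+C|t|^4)\ge0$ for every linear functional $\mathcal L$ that is non-negative on this cone. After adding a small multiple of a Gaussian integral and scaling, we may assume that $\mathcal L(1)=1$ and that $\mathcal L(q^2)^{1/2}$ is a norm on quadratics. We will construct a random vector $T$ whose moments up to degree three are those of $\mathcal L$, with $\mathbb E|T|^4\le C\mathcal L(|t|^4)$. Then

$$
\mathcal L(p)=\mathbb E\,p(T)\ge-\mathbb E|T|^4\ge-C\mathcal L(|t|^4).
$$

Let $\mu=\mathcal L(t)$. The Cauchy–Schwarz inequality gives $|\mu|^4\le\mathcal L(|t|^2)^2\le\mathcal L(|t|^4)$, and the triangle inequality then gives $\mathcal L(|t-\mu|^4)\le16\mathcal L(|t|^4)$. In constructing $T$ we may thus translate, rotate and scale so that

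$$
\mathcal L(t)=0,\qquad\mathcal L(|t|^4)=1,\qquad\mathcal L(tt^\top)=\Sigma=\operatorname{diag}(\sigma_i^2),\qquad0<\sigma_1\le\dots\le\sigma_n\le1 .
$$

We have $|\mathcal L(t_it_jt_l)|\le\sigma_i\,\mathcal L(t_j^2t_l^2)^{1/2}\le\sigma_i$. Hence

$$
\mathcal L\big((\xi^\top t)^3\big)=6\sum_{i\le j\le l}\tau_{ijl}\,\xi_i\xi_j\xi_l\qquad\text{with }|\tau_{ijl}|\le\sigma_i .
$$

Put $\eta=1/(3n^3)$. For each triple $i\le j\le l$ let

$$
\pi=\eta^3\sigma_j^4,\qquad \beta=\frac1{\eta\sigma_j},\qquad \beta'=\frac{\tau_{ijl}}{\eta\sigma_j^2},\qquad T_{ijl}=\chi\,(\beta's\,e_i+\beta s'e_j+\beta ss'e_l).
$$

Here $s,s'$ are uniform random signs and $\chi\in\{0,1\}$ has mean $\pi$. All these variables are independent, also between triples. The vector $T_{ijl}$ is centred, and $\mathbb E(\xi^\top T_{ijl})^3=6\tau_{ijl}\xi_i\xi_j\xi_l$. Its covariance is at most $3\eta\Sigma$, because $\pi\beta'^2\le\eta\sigma_i^2$ and $\pi\beta^2=\eta\sigma_j^2\le\eta\sigma_l^2$. Since $|\beta'|\le\beta$, we also have $\mathbb E|T_{ijl}|^4\le81\pi\beta^4=81/\eta$.

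The sum of all the $T_{ijl}$ has covariance at most $\Sigma$. Let $T$ be this sum plus an independent centred Gaussian vector with the missing covariance. Third moments of independent centred vectors add, so $T$ has the required moments. Minkowski's inequality bounds $\mathbb E|T|^4$ in terms of $n$. ∎

**Lemma 3.9.** *If $\deg q\le2$ and $k\ge2$, then $q^2+C\|q\|^2/k^2\in\mathcal Q_{k+2}$, where $C$ depends only on $n$.*

*Proof.* Let $A$ be the homogeneous quadratic part of $q$. For $|\alpha|=k$ the function

$$
\ell_\alpha(z)=q(z)-A(z-\bar\alpha)+q(\bar\alpha)-q_\alpha
$$

is affine. Expanding $q(\bar\alpha)$ around $z$ shows that $\sum_\alpha B_\alpha\ell_\alpha=q$. Therefore

$$
\sum_\alpha B_\alpha\ell_\alpha^2=q^2+E,\qquad E=\sum_\alpha B_\alpha(\ell_\alpha-q)^2 .
$$

The difference $\ell_\alpha-q$ is a polynomial of degree at most two in $(z,\bar\alpha)$, so $\deg E\le4$. By (4) and (6) we have $\|E\|\le C\|q\|^2/k^2$. Now apply (5) to $E$. ∎

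**Proposition 3.10.** *There is a constant $C$, depending only on $n$ and $d$, such that every polynomial $F\ge0$ on $\Delta$ of degree at most $d$ satisfies $F+C\|F\|/k^2\in\mathcal Q_k$ for all $k\ge C$.*

*Proof.* We may assume that $\|F\|=1$ and $d\ge5$. We proceed in two steps.

*Step 1: $F$ is non-negative on $\mathbb R^n$.* Fix $b\in\Delta$, put $t=z-b$, and let $p$ be the cubic Taylor polynomial of $F$ at $b$. Then $p+C|t|^4\ge0$ on $\mathbb R^n$. For $|t|\le1$ this follows from Taylor's theorem, and for $|t|\ge1$ from $|p|\le C|t|^3$. By Lemma 3.8, some $p+C_1|t|^4$ is a sum of squares.

Next write $F-p=(t\otimes t)^\top H(z)(t\otimes t)$, with $H$ symmetric, of degree at most $d-4$ and of bounded norm. For a suitable $C_2$, all Bernstein coefficients of degree $d-4$ of $H+C_2I$ are positive semi-definite. Hence

$$
F+(C_1+C_2)|z-b|^4=\sum_{|\gamma|=d-4}B_\gamma\,s_\gamma ,
$$

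where each $s_\gamma$ is a sum of squares of degree at most four, with norm bounded independently of $b$ and $F$. At most $\binom{n+2}2$ squares are needed for each $s_\gamma$. Lemma 3.9 shows that adding $C/k^2$ puts the left-hand side in $\mathcal Q_{k+d-2}$. Lemma 3.2 then gives $F+C/k^2\in\mathcal Q_{2k+d-2}$, as required.

*Step 2: the general case.* We pass to complex variables, as in the derivation of Pólya's theorem from its Hermitian analogue [3]. Regard $F$ as a form of degree $d$ in $z_0,\dots,z_n$. Then $F^\sharp(\zeta)=F(|\zeta_0|^2,\dots,|\zeta_n|^2)$ is non-negative on $\mathbb C^{n+1}=\mathbb R^{2n+2}$. After an affine change of variables, Step 1 applies to $F^\sharp$ on a fixed simplex containing the unit ball. Thus $F^\sharp+C/k^2$ is a sum of terms $\pi\ell^2$, where $\ell$ is real affine and $\pi$ is a product of at most $k$ barycentric coordinates of that simplex.

Each barycentric coordinate has the form $\rho_0+2\rho\operatorname{Re}\langle\zeta,v\rangle$ with $|v|=1$ and $\rho_0\ge2\rho>0$. On the unit sphere it equals $\rho_0-2\rho+\rho|\zeta+v|^2$, a sum of squared moduli of holomorphic affine functions. So on the sphere $F^\sharp+C/k^2$ is a sum of terms $|P\ell|^2$, with $P$ holomorphic of degree at most $k$.

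We average this identity over the rotations $\zeta_j\mapsto\exp(\mathrm i\theta_j)\zeta_j$, which leave $F^\sharp$ unchanged. Every monomial of $P\ell$ contains at most one conjugated variable. Hence each Fourier component of $P\ell$ has one of the forms

$$
\zeta^\gamma\Big(\nu+\sum_j\nu_j|\zeta_j|^2\Big)\ \ (|\gamma|\le k+1),\qquad\quad\nu\,\zeta^\gamma\bar\zeta_j\ \ (|\gamma|\le k,\ \gamma_j=0),
$$

with complex coefficients. Put $z_j=|\zeta_j|^2$. By Parseval's identity, the average of $|P\ell|^2$ is a sum of terms $z^\gamma|\nu+\sum_j\nu_jz_j|^2$ and $|\nu|^2z^\gamma z_j$. These lie in $\mathcal Q_{k+3}$. The sphere maps onto $\Delta$, so $F+C/k^2\in\mathcal Q_{k+3}$. ∎

We can now bring in the constraints.

**Theorem 3.11.** *If Assumption 2.2 holds and every minimizer has Property 3.4, then $\varepsilon_r=O(r^{-2})$.*

*Proof.* Let $b_0\in\Delta$. We claim that there are $\rho>0$, smooth positive functions $\lambda_j$ near the closed ball of radius $2\rho$ around $b_0$, and uniformly bounded polynomials $\psi_{j,b}$ of the form $\langle w,\hat g_i\rangle$ with $w\in\mathcal K_i$, such that

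$$
\varphi(z)-\sum_j\lambda_j(z)\psi_{j,b}(z)\ge-C|z-b|^4\qquad\text{for }b,z\in\Delta,\ |b-b_0|\le\rho,\ |z-b|\le\rho .\tag{7}
$$

For type (A) this is Property 3.4 after the change of variables, with powers of $z_0$ absorbed into the $\lambda_j$. For type (B) we take the empty sum. For type (C) we take one term with a large constant multiplier.

Let $\lambda_{j,b}$ be the cubic Taylor polynomial of $\lambda_j$ at $b$ plus $C_1|z-b|^4$, and put

$$
F_b=\varphi-\sum_j\lambda_{j,b}\psi_{j,b}+C_2|z-b|^4 .
$$

Choose first $C_1$ and then $C_2$ large, independently of $b$. Then $\lambda_{j,b}\ge c$ and $F_b\ge0$ on all of $\Delta$. For $|z-b|\le\rho$ this follows from Taylor's theorem and (7), and elsewhere the quartic terms dominate.

These polynomials have bounded degrees and norms. By (4), all $\lambda_{j,b}$ lie in one fixed $\mathcal P_l$. By Proposition 3.10, $F_b+C/k^2\in\mathcal Q_k$. Thus for large $k$,

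$$
\varphi+C/k^2+C_2|z-b|^4\in\mathcal M_k .
$$

Finitely many of the balls $|b-b_0|<\rho$ cover $\Delta$, and we may use the same constants for all of them. Lemma 3.2 gives $\varphi+C/k^2\in\mathcal M_{2k}$, and Lemma 3.1 completes the proof. ∎

### 3.5 Exponential convergence

By a *local certificate* at $b\in\Delta$ we mean a polynomial identity $\varphi=\langle\Lambda,\Gamma\rangle$ between symmetric matrix polynomials of the following kind. The matrix $\Gamma$ is block diagonal, and each block is $1$, a coordinate $z_l$, a polynomial $\langle w,\hat g_i\rangle$ with $w\in\mathcal K_i$, or $(z-b)(z-b)^\top$. The matrix $\Lambda$ satisfies $\Lambda(b)\succ0$. Under Assumption 2.2 we have $\langle A,\Gamma\rangle\in\mathcal M_D$ for every constant $A\succeq0$.

**Lemma 3.12.** *Let $u$ have Property 3.5. Put $\hat\psi_j=\langle w,\hat g_i\rangle$ if $\psi_j=\langle w,g_i\rangle$, and $\hat\psi_j=z_l$ if $\psi_j=x_l$. Then there is a local certificate at $\hat u$ with $\Gamma=\operatorname{diag}(\hat\psi_1,\dots,\hat\psi_s,tt^\top)$, where $t=z-\hat u$.*

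*Proof.* Under the change of variables we have $\varphi=\omega_0(f-f^*)$ and $\hat\psi_j=\omega_j\psi_j$, with smooth positive functions $\omega_j$. Put $\hat y_j=y_j\omega_0(u)/\omega_j(u)$. Then

$$
\varphi-\sum_j\hat y_j\hat\psi_j=\omega_0\Big(f-f^*-\sum_jy_j\psi_j\Big)+\sum_j(y_j\omega_0-\hat y_j\omega_j)\psi_j .
$$

In the last sum both factors of each term vanish at $u$. So that sum has zero gradient at $u$, and its Hessian form vanishes on $\mathcal T$. Hence the left-hand side vanishes at $\hat u$ together with its gradient, and its Hessian is positive definite on the common kernel of the $\nabla\hat\psi_j(\hat u)^\top$.

By Finsler's lemma, the Hessian becomes positive definite after adding $\rho\sum_j\hat\psi_j^2$ with $\rho$ large. With $\lambda_j=\hat y_j-\rho\hat\psi_j$, Taylor's formula gives $\varphi-\sum_j\lambda_j\hat\psi_j=t^\top H(z)t$, where $H$ is a symmetric matrix polynomial and $H(\hat u)\succ0$. Take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s,H)$. ∎

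**Theorem 3.13.** *If Assumption 2.2 holds and every minimizer has Property 3.5, then $\varepsilon_r=O(\exp(-cr))$ for some $c>0$.*

*Proof.* Every point of $\Delta$ has a local certificate. For type (A) this is Lemma 3.12. For type (B) use $\varphi=\varphi\cdot1$. For type (C) use $\varphi=M\psi+(\varphi-M\psi)\cdot1$, with $\psi=\langle w,\hat g_i\rangle$ and $M$ large.

By compactness there are $\rho>0$ and finitely many of these certificates such that, for each $b\in\Delta$, one of them has $\Lambda(z)\succeq cI$ whenever $|z-b|_\infty\le\rho$. For $|\alpha|=k$, let $(\Lambda^\alpha,\Gamma^\alpha)$ be the one chosen for $b=\bar\alpha$. For large $k$ we can expand $\Lambda^\alpha$ in the Bernstein basis of degree $k$, which gives

$$
\varphi=\sum_{|\alpha|=|\beta|=k}B_\alpha B_\beta\,\langle\Lambda^\alpha_\beta,\Gamma^\alpha\rangle .
$$

If $|\bar\alpha-\bar\beta|_\infty\le\rho$ and $k$ is large, then $\Lambda^\alpha_\beta\succeq0$ by (4), so the corresponding term lies in $\mathcal M_{2k+D}$.

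Now suppose that $|\bar\alpha-\bar\beta|_\infty>\rho$. We have

$$
B_\alpha B_\beta=\pi B_{\alpha+\beta},\qquad\pi=\binom{2k}k^{-1}\prod_j\binom{\alpha_j+\beta_j}{\alpha_j}.
$$

The number $\pi$ is the probability of obtaining the colour counts $\alpha$ when $k$ balls are drawn without replacement from an urn with counts $\alpha+\beta$. For that outcome, the frequency of some colour differs from its mean by more than $\rho/2$. Hoeffding's inequality for sampling without replacement [11] thus gives $\pi\le\exp(-k\rho^2/2)$. The polynomial $p=\langle\Lambda^\alpha_\beta,\Gamma^\alpha\rangle$ has degree at most $D$ and bounded norm, so by (5),

$$
\pi B_{\alpha+\beta}\,p+C\pi=\pi B_{\alpha+\beta}(p+C)+C\pi(1-B_{\alpha+\beta})\in\mathcal P_{2k+D}.
$$

There are at most $(k+1)^{2n}$ pairs $(\alpha,\beta)$. Therefore $\varphi+C(k+1)^{2n}\exp(-k\rho^2/2)\in\mathcal M_{2k+D}$, and Lemma 3.1 applies. ∎

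All our lower bounds start from one observation. If $\lambda=f^*-\varepsilon$ is feasible in (3), then there is a finite decomposition

$$
f-f^*+\varepsilon=\sum_\nu\omega_\nu\psi_\nu ,\tag{8}
$$

where each $\psi_\nu$ is $1$ or a scalarization, and each $\omega_\nu$ is a positive multiple of $x^\alpha(1+e^\top x)^{-(D-d_0+r)}$ for some $|\alpha|\le D+r$.

**Proposition 3.14.** *Let $u$ be a minimizer with positive entries. Suppose there are $b\in\mathbb R^n_+$ and $\tau\ge0$ with $f(b)<f^*$ and $g_i(b)+\tau g_i(u)\in\mathcal K_i^*$ for all $i$. Then $\varepsilon_r\ge C^{-r-1}$ for all $r$.*

*Proof.* In (8) we have $\psi_\nu(u)\ge0$, $\psi_\nu(b)\ge-\tau\psi_\nu(u)$ and $0\le\omega_\nu(b)\le C^{r+1}\omega_\nu(u)$. Summing gives $f(b)-f^*+\varepsilon\ge-\tau C^{r+1}\varepsilon$. ∎

### 3.6 Finite convergence

Proposition 3.14 shows that finite convergence fails when a constraint that is slack at $u$ is needed elsewhere. Property 3.6 excludes this.

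**Theorem 3.15.** *If Assumption 2.2 holds and a minimizer $u$ has Properties 3.5 and 3.6, then $\lambda=f^*$ is feasible in (3) for all large $r$.*

*Proof.* Take the certificate from Lemma 3.12, and an open ball $U$ around $\hat u$ on whose closure $\Lambda\succ0$. By Property 3.6 and compactness, there are finitely many polynomials $\psi=\langle w,\hat g_i\rangle$ with $(i,w)\in\mathcal A$ such that at each point of $\Delta\setminus U$, either $\varphi>0$ or one of them is negative.

By the definition of $\mathcal A$, each of them can be written as $\psi=\sum_j\tau_j\hat\psi_j+t^\top H'(z)t$, with real numbers $\tau_j$ and a symmetric matrix polynomial $H'$. Add a small positive multiple of each identity $0=\psi-\sum_j\tau_j\hat\psi_j-t^\top H't$ to the certificate. The new polynomials then become blocks of $\Gamma$, and $\Lambda$ stays positive definite on $U$. We keep the notation $\Gamma=\operatorname{diag}(\hat\psi_1,\dots,\hat\psi_s,tt^\top)$ for the enlarged matrix.

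Let $b\in\Delta\setminus U$. There are numbers $\eta_j>0$ with $\varphi(b)-\sum_j\eta_j\hat\psi_j(b)>0$: take them all small if $\varphi(b)>0$, and otherwise take a suitable one large. Hence there is a constant matrix $A=\operatorname{diag}(\eta_1,\dots,\eta_s,\eta I)\succ0$ with $\langle A,\Gamma(b)\rangle=\varphi(b)$. Put

$$
E=\frac{\operatorname{diag}(0,I)}{|b-\hat u|^2},\qquad\omega=\langle E,\Gamma\rangle,\qquad\Lambda^b=(1-\omega)\Lambda+\omega A+\big(\varphi-\langle A,\Gamma\rangle\big)E .
$$

Then $\langle\Lambda^b,\Gamma\rangle=\varphi$ identically. Since $\omega(b)=1$, we also have $\Lambda^b(b)=A\succ0$.

We thus obtain finitely many polynomial solutions $\Lambda^1,\dots,\Lambda^m$ of $\langle\Lambda^j,\Gamma\rangle=\varphi$ such that the open sets $\{\Lambda^j\succ0\}$ cover $\Delta$. For a subordinate continuous partition of unity $(\chi_j)$ we have $\sum_j\chi_j\Lambda^j\succ0$ on $\Delta$. Approximate the $\chi_j$ uniformly by polynomials whose sum is exactly one. This gives a matrix polynomial $\Lambda'\succ0$ on $\Delta$ with $\varphi=\langle\Lambda',\Gamma\rangle$. By (4), its Bernstein coefficients of large degree $k$ are positive definite. So $\varphi\in\mathcal M_{k+D}$, and Lemma 3.1 applies with $\delta=0$. ∎

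## 4 Applications of the convergence theorems

In this section each constraint of the given problem is a scalar equality, a scalar inequality, a semi-definite constraint or a second-order cone constraint, with the usual closed cone $\mathcal K_i$. The last three can be written as $G_i(x)\succeq0$, where for a second-order cone $G_i$ is the arrow matrix of $g_i$. In each case $\langle Y,G_i\rangle$ is a scalarization whenever $Y\succeq0$.

The *enhanced problem* is the given problem with (2) added. The *lifted problem* also contains, for each of the given constraints $G_i\succeq0$, the redundant constraint

$$
X(x)\otimes G_i(x)\succeq0 .\tag{9}
$$

This is the matrix polynomial behind the first-order localizing matrix of [10]. Its order is $n+1$ times that of $G_i$. Its scalarizations include $\langle Y,W(x)^\top G_i(x)W(x)\rangle$ for all $Y\succeq0$ and all matrices $W(x)$ with affine entries.

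### 4.1 Optimality conditions

We state the conditions through the standard local reduction of the given constraints at a feasible point $u$, see [1] and [12]. Constraints with $g_i(u)\in\operatorname{int}\mathcal K_i^*$ are dropped. If $g_i(u)=0$, we put $S_i=g_i$ and $\mathcal C_i=\mathcal K_i$.

We call the remaining constraints *curved*. For these $G_i(u)$ is singular and nonzero. After a constant congruence, $G_i$ has blocks $G_{11},G_{12},G_{21},G_{22}$, where $G_{22}(u)\succ0$ and the other blocks vanish at $u$. We put $S_i=G_{11}-G_{12}G_{22}^{-1}G_{21}$ and let $\mathcal C_i$ be the positive semi-definite cone. With $Z=-G_{22}^{-1}G_{21}$, every matrix $Z'$ of the same size satisfies

$$
\begin{pmatrix}I\\Z'\end{pmatrix}^{\!\top}G_i\begin{pmatrix}I\\Z'\end{pmatrix}=S_i+(Z'-Z)^\top G_{22}(Z'-Z).\tag{10}
$$

Let $S=(S_i)$, $\mathcal C=\prod_i\mathcal C_i$ and $J=\{l\mid u_l=0\}$. Then $S(u)=0$, and near $u$ the feasible set is given by $S(x)\in\mathcal C^*$ and $x_J\ge0$. The three conditions are as follows.

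- **(N)** Nondegeneracy: the derivative of $x\mapsto(S(x),x_J)$ at $u$ is surjective. We denote its kernel by $\mathcal T$.
- **(SC)** Strict complementarity: $\nabla f(u)=\nabla\langle y,S\rangle(u)+\sum_{l\in J}\mu_le_l$, with $y\in\operatorname{int}\mathcal C$ and all $\mu_l>0$.
- **(SO)** Second-order sufficiency: the Hessian of $f-\langle y,S\rangle$ at $u$ is positive definite on $\mathcal T$.

Let $S^0$ be $S$ with each Schur complement replaced by $G_{11}$, and let $\mathcal H$ be the Hessian of $f-\langle y,S^0\rangle$ at $u$. This is the Hessian of the ordinary Lagrangian, without the curvature term of the cones. A POP has no curved constraints. In that case $S^0=S$, and the three conditions are those of [16].

**Proposition 4.1.** *Let $u$ be a minimizer satisfying (N).*

*i. Property 3.3 holds with $L=1$.*

*ii. Under (SC), Property 3.4 holds for the lifted problem. For a POP it also holds for the enhanced problem.*

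*iii. Under (SC) and (SO), Property 3.5 holds for the lifted problem. Under (SC), it holds for the enhanced problem if $\mathcal H$ is positive definite on $\mathcal T$. In both cases its subspace is $\mathcal T$, and $\mathcal A$ consists of all pairs with $\langle w,g_i(u)\rangle=0$.*

*Proof.* By (N), we can complete $(S,x_J)$ to a smooth coordinate system near $u$. Let $x\in\mathbb R^n_+$ be close to $u$.

*i.* Replacing the coordinate $S(x)$ by its projection onto $\mathcal C^*$ gives a feasible point. So $\operatorname{dist}(x,\mathcal F)\le C\operatorname{dist}(S(x),\mathcal C^*)$. Each $S_i$ is obtained from $g_i$ by a smooth map that locally sends $\mathcal K_i^*$ into $\mathcal C_i^*$. Hence $\operatorname{dist}(S_i(x),\mathcal C_i^*)\le C\operatorname{dist}(g_i(x),\mathcal K_i^*)$.

*ii.* Replacing the coordinate $S(x)$ by zero gives a feasible point $x'$. Integrating the derivative of $f$ with respect to this coordinate gives $f(x)=f(x')+\langle y(x),S(x)\rangle$, where $y(x)$ is smooth and $y(u)=y$.

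For each $i$, choose a full-dimensional simplex in $\mathcal C_i$ with $y_i$ in its interior. List the vertices of all these simplices as $v_j\in\mathcal C_{i_j}$. The corresponding barycentric coordinates $\lambda_j(x)$ of $y_{i_j}(x)$ are smooth and positive near $u$, and

$$
f(x)-f^*\ge\sum_j\lambda_j(x)\langle v_j,S_{i_j}(x)\rangle .
$$

If constraint $i_j$ is not curved, then $\langle v_j,S_{i_j}\rangle$ is a scalarization. If it is curved, take for $Z'$ in (10) the affine Taylor polynomial of $Z$ at $b$. This gives a scalarization of (9), with bounded multiplier, that differs from $\langle v_j,S_{i_j}\rangle$ by $O(|x-b|^4)$.

*iii.* Use the scalarizations from part ii for $b=u$, with multipliers $\lambda_j(u)$, together with the $x_l$ for $l\in J$, with multipliers $\mu_l$. For the enhanced problem use $\langle v_j,S^0_{i_j}\rangle$ instead, noting that $S^0$ and $S$ have the same derivative at $u$. The vertices of each simplex span their space, so the subspace in Property 3.5 is $\mathcal T$. Finally, every scalarization is non-negative on the manifold $\{S=0,\ x_J=0\}$ near $u$. If it vanishes at $u$, its gradient is therefore orthogonal to $\mathcal T$. ∎

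### 4.2 Rates and generic finite convergence

**Theorem 4.2.** *Apply the hierarchy (3) to an enhanced POP, or to a lifted POP, PSDP or PSOCP, satisfying Assumption 2.1.*

*i. If all minimizers satisfy (N), then $\varepsilon_r=O(1/r)$.*

*ii. If all minimizers satisfy (N) and (SC), then $\varepsilon_r=O(1/r^2)$.*

*iii. If all minimizers satisfy (N), (SC) and (SO), then $\varepsilon_r=O(\exp(-cr))$ for some $c>0$.*

*iv. If the problem is lifted and has a unique minimizer, which satisfies (N), (SC) and (SO), then $\varepsilon_r=0$ for all large $r$.*

*Proof.* Parts i–iii follow from Proposition 4.1 and Theorems 3.7, 3.11 and 3.13. For part iv we verify Property 3.6 and apply Theorem 3.15.

Let $b\in\mathbb R^n_+\setminus\{u\}$ satisfy $f(b)\le f^*$, so that $b$ is infeasible. If $b$ violates an equality, then one of $\pm g_i$ vanishes at $u$ and is negative at $b$. Otherwise the same holds for a scalarization $|x-u|^2\,w^\top G_i(x)w$ of (9). This proves the first half of Property 3.6. For the second half use $|x-u|^2(R-a^\top x)$, whose cubic part is negative on $\mathbb R^n_+\setminus\{0\}$. ∎

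The hypothesis of part iv is generic. The argument is a standard one, see [20, 22], and we include it because our sign constraints are not perturbed.

**Proposition 4.3.** *In the given problem, replace each $g_i$ by $g_i+q_i$ and $f$ by $f+v^\top x$. For almost every constant vector $q$, either the problem is infeasible, or for almost every $v$ it has a unique minimizer, which satisfies (N), (SC) and (SO). In the latter case the lifted hierarchy has finite convergence.*

*Proof.* Partition each $\mathcal K_i^*$ into finitely many manifolds according to the rank of the associated matrix, and partition $\mathbb R^n_+$ into relatively open faces. By Sard's theorem, for almost every $q$ the restriction of $g+q$ to each face is transversal to each product of these manifolds. This is (N) at every feasible point. Fix such a $q$.

The feasible set is then covered by countably many local manifolds $\mathcal Z=\{S=0,\ x_J=0\}$. The same map $S$ serves at all points of $\mathcal Z$, since the congruence that normalizes $G_i$ at such a point can be chosen block triangular, leaving the Schur complement unchanged. Consider

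$$
\Phi(x,y,\mu)=\nabla\langle y,S\rangle(x)+\sum_{l\in J}\mu_le_l-\nabla f(x),\qquad x\in\mathcal Z .
$$

Its domain has dimension $n$. Almost every $v$ is a regular value of $\Phi$ and lies outside the image of the null set $\mathcal Z\times\partial(\mathcal C\times\mathbb R^J_+)$.

For such a $v$, a minimizer $u\in\mathcal Z$ satisfies $\Phi(u,y,\mu)=v$ with $(y,\mu)\in\mathcal C\times\mathbb R^J_+$, by (N). Hence (SC) holds. Regularity says that the Hessian in (SO) is nonsingular on $\mathcal T$. It is positive semi-definite there because $u$ minimizes over $\mathcal Z$, so (SO) holds. Finally, the optimal value is concave in $v$ and every minimizer is a supergradient. The minimizer is thus unique wherever this function is differentiable, which is almost everywhere. ∎

### 4.3 Semi-definite and second-order cone constraints without lifting

In this subsection we show that the enhanced hierarchy cannot exploit the curvature of the cones.

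**Theorem 4.4.** *Consider an enhanced POP, PSDP or PSOCP satisfying Assumption 2.1. Suppose that it has a unique minimizer $u$, which has positive entries and satisfies (N) and (SC).*

*i. If $v^\top\mathcal Hv<0$ for some $v\in\mathcal T$, then $\varepsilon_r=\Theta(1/r)$.*

*ii. If $\mathcal H$ is positive definite on $\mathcal T$, then $\varepsilon_r=O(\exp(-cr))$. In this case $\varepsilon_r=\exp(-\Theta(r))$ under the hypothesis of Proposition 3.14, and convergence is finite under Property 3.6.*

*Proof.* Only the lower bound in part i does not follow directly from Proposition 4.1 and Section 3. Let $\xi(s,t)$ be the local inverse of $x\mapsto(S(x),\operatorname{proj}_{\mathcal T}(x-u))$. For each curved constraint, let $E_i$ be the derivative of $G_{12}$ at $u$ in the direction $v$, and put $\Sigma_i=E_iG_{22}(u)^{-1}E_i^\top$. With $h=r^{-1/2}$ and a small fixed $\delta>0$, define

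$$
b=\xi(h^2s,\,hv),\qquad b'=\xi(h^2s',\,2hv).
$$

Here $s_i=\delta I-\Sigma_i$ and $s_i'=I$ for curved constraints, and $s_i=s_i'=0$ for the others. Then $b=u+hv+O(h^2)$ and $b'=u+2hv+O(h^2)$. For large $r$ the point $b'$ is feasible, $f(b')-f^*=O(h^2)$, and

$$
f(b)-f^*=h^2\Big(\tfrac12v^\top\mathcal Hv+\delta\sum_{i\text{ curved}}\operatorname{trace}y_i\Big)+O(h^3)\le-ch^2 .
$$

The point $b$ satisfies all constraints that are not curved. For a curved one, apply the congruence $\operatorname{diag}(h^{-1}I,I)$. As $h\to0$, the matrices $G_i(b)$, $G_i(u)$ and $G_i(b')$ then tend to

$$
\begin{pmatrix}\delta I&E_i\\E_i^\top&G_{22}(u)\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&G_{22}(u)\end{pmatrix},\qquad\begin{pmatrix}I+4\Sigma_i&2E_i\\2E_i^\top&G_{22}(u)\end{pmatrix}.
$$

Adding a large multiple $\tau$ of the second or the third matrix to the first makes it positive definite. So for large $r$, every $\psi_\nu$ in (8) satisfies $-\psi_\nu(b)\le\tau\min\{\psi_\nu(u),\psi_\nu(b')\}$.

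Since $u$ has positive entries, the gradient and Hessian of $\log\omega_\nu$ are $O(h^{-2})$ near $u$, uniformly in $\nu$. Hence $\omega_\nu(b)\le C\sqrt{\omega_\nu(u)\omega_\nu(b')}$. Evaluating (8) at $b$ and using the Cauchy–Schwarz inequality, we get

$$
ch^2-\varepsilon\le C\sum_\nu\sqrt{(\omega_\nu\psi_\nu)(u)\,(\omega_\nu\psi_\nu)(b')}\le C\sqrt{\varepsilon(h^2+\varepsilon)} .
$$

This forces $\varepsilon/h^2$ to be bounded away from zero. ∎

### 4.4 Examples

The following examples show that the orders above are attained and that the hypotheses are needed.

**Example 4.5.** Minimize $(x-1)^2(3-x)$ over $x\ge0$ subject to $2-x\ge0$. The unique minimizer $u=1$ satisfies (N), (SC) and (SO). Proposition 3.14 applies to the enhanced problem with $b=4$ and $\tau=3$, so $\varepsilon_r=\exp(-\Theta(r))$. All of this persists under small changes of the coefficients. The direct analogue of Nie's theorem thus fails on an open set of POPs.

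**Example 4.6.** Minimize $(x-1)^2(x-2)^2$ over $x\ge0$ subject to $3-x\ge0$. Both minimizers satisfy the three conditions. Each scalarization $\psi$ of the lifted problem is a sum of terms $\ell^2$ and $(3-x)\ell^2$ with $\ell$ affine, so $\psi(3/2)\le\psi(1)+\psi(2)$. Then (8) gives $1/16\le C^{r+1}\varepsilon$. Hence $\varepsilon_r=\exp(-\Theta(r))$, and uniqueness is needed in Theorem 4.2.iv.

In the next two examples we write $t=x-e$ and include the constraint $1-e^\top t\ge0$.

**Example 4.7.** Consider

$$
\min\ 2t_2-t_1^2\qquad\text{s.t.}\quad\begin{pmatrix}t_2&t_1\\t_1&1\end{pmatrix}\succeq0 ,
$$

which can also be written as a PSOCP. The unique minimizer is $t=0$, with $S=t_2-t_1^2$, $y=2$ and $\mathcal T=\mathbb Re_1$. It satisfies (N), (SC) and (SO), but $e_1^\top\mathcal He_1=-2$. The enhanced hierarchy therefore has error $\Theta(1/r)$, while the lifted hierarchy has finite convergence.

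**Example 4.8.** The lower bounds in the following three cases are proved in Appendix A.

(a) Let $n=1$ and $f=t^2$. Without (2), the error is $\Theta(1/r)$. So Theorems 3.11, 3.13 and 3.15 need Assumption 2.2.

(b) Let $n=5$, add the constraints $t_j\ge0$, and let $f=(e^\top t)^2-4\sum_jt_jt_{j+1}$, with indices modulo five. This is the copositive Horn form [8]. Condition (N) holds everywhere, and the enhanced hierarchy has error $\Theta(1/r)$.

(c) Let $n=2$ and $f=t_1^2t_2^2+t_1^6+t_2^6$. The unique minimizer satisfies (N) and (SC). The enhanced and the lifted hierarchy both have error $\Theta(1/r^2)$.

**Example 4.9.** For an integer $L\ge1$, consider the following problem over $\mathbb R^2_+$:

$$
\min\ 1-x_2\qquad\text{s.t.}\quad G(x)=\begin{pmatrix}x_1^2-(x_2-1)^L&x_1\\x_1&1\end{pmatrix}\succeq0,\qquad4-x_1-x_2\ge0 .
$$

We show in Appendix A that Property 3.3 holds with exponent $L$ and that $\varepsilon_r=\Theta(r^{-1/L})$, with or without (2). So the exponent in Theorem 3.7 is optimal for every integer $L$.

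## 5 Conclusion

For feasible sets bounded by a linear constraint, we have strengthened the asymptotic convergence theorem of Dickinson and Povh to rates that depend on the behaviour of the problem at its minimizers. For POPs, the three standard optimality conditions successively give the enhanced hierarchy the sharp orders $1/r$, $1/r^2$ and $\exp(-\Theta(r))$. Finite convergence can be prevented by inactive constraints, by the curvature of the cones, or by multiple minimizers. The constraints (9) remove the first two obstructions, and the third is not generic. This yields a variant of Nie's theorem with semi-definite blocks of fixed order.

Our constants depend on the instance, and we have not bounded the level at which the lifted hierarchy becomes exact. Such a bound, and a numerical comparison with the SOS approach, would be natural next steps.

## References

[1] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

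[2] S. Burgdorf, C. Scheiderer, and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Commentarii Mathematici Helvetici*, 87:113–140, 2012.

[3] D. W. Catlin and J. P. D'Angelo. A stabilization theorem for Hermitian forms and applications to holomorphic mappings. *Mathematical Research Letters*, 3:149–166, 1996.

[4] P. J. C. Dickinson and J. Povh. On an extension of Pólya's Positivstellensatz. *Journal of Global Optimization*, 61:615–625, 2015.

[5] P. J. C. Dickinson and J. Povh. A new approximation hierarchy for polynomial conic optimization. *Computational Optimization and Applications*, 73:37–67, 2019. Numbering follows the version of January 31, 2019.

[6] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences*, 75:4673–4674, 1978.

[7] F. Guo. Non-SOS Positivstellensätze for semi-algebraic sets defined by polynomial matrix inequalities. arXiv:2509.01159, 2025.

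[8] M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society*, 59:329–339, 1963.

[9] O. Heijmans-Kuryatnikova, J. C. Vera, and L. F. Zuluaga. Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821, 2026.

[10] D. Henrion and J.-B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Transactions on Automatic Control*, 51:192–202, 2006.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] L. Huang and J. Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241, 2024.

[13] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

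[14] N. H. A. Mai, V. Magron, J.-B. Lasserre, and K.-C. Toh. Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175, 2022.

[15] M. Marshall. Representations of non-negative polynomials having finitely many zeros. *Annales de la Faculté des Sciences de Toulouse*, 15:599–609, 2006.

[16] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

[17] J. Peña, J. Vera, and L. F. Zuluaga. Computing the stability number of a graph via linear and semidefinite programming. *SIAM Journal on Optimization*, 18:87–105, 2007.

[18] V. Powers and B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *Journal of Pure and Applied Algebra*, 164:221–229, 2001.

[19] C. W. Scherer and C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Mathematical Programming*, 107:189–211, 2006.

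[20] A. Shapiro. First and second order analysis of nonlinear semidefinite programs. *Mathematical Programming*, 77:301–320, 1997.

[21] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[22] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.

[23] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[24] W. Zhu and C. Cartis. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.

## A Proofs for Examples 4.8 and 4.9

The upper bounds follow from Theorems 3.7 and 4.2, so we prove the lower bounds and check the error bound in Example 4.9.

**Lemma A.1.** *In Example 4.8 we have $\varepsilon_r\ge cr^{-d/2}$ for large $r$, where $d=2$ in cases (a) and (b), and $d=4$ in case (c).*

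*Proof.* In all cases $f^*=0$. Regard $f$ as a function of $t$, and put $h=r^{-1/2}$ and $t=hs$. In (8), split the semi-definite multipliers into terms of rank one, and move any factor $1-e^\top t$ into the weight. This gives

$$
f(hs)+\varepsilon=\sum_\nu T_\nu(s),\qquad T_\nu=\omega_\nu\psi_\nu .
$$

Each $\psi_\nu$ is now $1$, or a coordinate $s_j$ (only in case (b)), or the square of an affine function (only in cases (b) and (c)). On any fixed ball, the Hessians of the $\log\omega_\nu$ with respect to $s$ are uniformly bounded for large $r$.

In the three cases let $A$ be, respectively,

$$
\{0\},\qquad\{0\}\cup\{e_j+e_{j+1}\mid j=1,\dots,5\},\qquad\{0,e_1,e_2\}.
$$

For $b\in A$ and $m\in\{2,3\}$ put $b_m=b+m(e-b)$. All $T_\nu$ are non-negative at $e$, $b$ and $b_m$. Moreover,

$$
f(he)\ge h^d,\qquad f(hb)=O(h^{d+2}),\qquad f(hb_m)=O(h^d).
$$

For each $\nu$ there are $b$ and $m$ with $\psi_\nu(e)\le C\min\{\psi_\nu(b),\psi_\nu(b_m)\}$. This is trivial in case (a). In the other cases $A$ spans $\mathbb R^n$ affinely. Given an affine $\ell$, choose $b\in A$ maximizing $|\ell|$. Then $|\ell(e)|\le C|\ell(b)|$, and $\ell(b)=3\ell(b_2)-2\ell(b_3)$ shows that $|\ell(b_m)|\ge|\ell(b)|/5$ for some $m$.

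Since $e=(1-1/m)b+b_m/m$, the bound on the Hessians now gives $T_\nu(e)\le C\,T_\nu(b)^{1-1/m}\,T_\nu(b_m)^{1/m}$. Summing over $\nu$ with Hölder's inequality, we obtain

$$
h^d\le C\sum_{m=2,3}(\varepsilon+h^{d+2})^{1-1/m}(\varepsilon+h^d)^{1/m}.
$$

Hence $\varepsilon/h^d$ is bounded away from zero for large $r$. ∎

**Lemma A.2.** *In Example 4.9, Property 3.3 holds with exponent $L$, and $\varepsilon_r\ge cr^{-1/L}$ for $r\ge1$, with or without (2).*

*Proof.* The matrix constraint is equivalent to $(x_2-1)^L\le0$. So $\mathcal F$ is a polyhedron and $f^*=0$. For $w=(1,-x_1)^\top$ we have $w^\top G(x)w=-(x_2-1)^L$. On bounded sets, $(x_2-1)^L$ is thus at most a constant times the distance of $G(x)$ from the positive semi-definite cone. Hoffman's error bound for polyhedra now gives Property 3.3.

Suppose that $\lambda=-\varepsilon$ is feasible. Decreasing $\lambda$ preserves feasibility, so it suffices to treat $\varepsilon>0$. We may also assume that $\eta:=(2\varepsilon)^{L/2}\le1/4$. Evaluate (8) at $x=(s,1+2\varepsilon)$ with $s\in[1,2]$. The left-hand side is negative, and only terms from the constraint $G\succeq0$ can be negative. Splitting their multipliers into terms of rank one gives

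$$
\sum_\nu m_\nu s^{k_\nu}\big((s-\beta_\nu)^2-\eta^2\big)<0\qquad\text{for all }s\in[1,2],
$$

with $m_\nu>0$, $\beta_\nu\in\mathbb R$ and $0\le k_\nu\le D+r$.

Let $P_s$ be the probability distribution on the indices $\nu$ that is proportional to $m_\nu s^{k_\nu}$. By Markov's inequality, $P_s(|\beta_\nu-s|<2\eta)\ge3/4$. So if $s'=s+4\eta\le2$, the total variation distance between $P_s$ and $P_{s'}$ is at least $1/2$. By Pinsker's inequality, the two relative entropies between them add up to at least one. Their sum equals $\log(s'/s)\,(\mathbb E_{s'}k_\nu-\mathbb E_sk_\nu)$, and hence

$$
\mathbb E_{s'}k_\nu-\mathbb E_sk_\nu\ge\frac1{4\eta}.
$$

Starting from $s=1$, we can take $\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ such steps. Therefore $D+r\ge1/(32\eta^2)=(2\varepsilon)^{-L}/32$, which proves the claim. ∎
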